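\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{The Perils of Underreacting Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who underreacts to one signal cannot be exploited by a principal who does not see it. We ask whether this protection survives repeated use of her updating rule. Let there be at least three states, and let her posterior be a continuous function of her current belief and its Bayesian update. Unless she follows Bayes' law or never updates, there are a prior and a signal for which a single bet, offered after at most two i.i.d.\ draws, gives her an arbitrarily large expected loss. If later signals may depend on earlier realizations, Bayes' law is the only safe rule among all rules with no absorbing belief. With only two states some underreaction survives, and we identify exactly which distortions of the likelihood ratio are safe under i.i.d.\ sampling.
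\end{abstract}

\section{Exploiting Underreacters}

The Dutch Book argument for Bayes' law \citep{teller,lewis} uses a bookie who trades with the agent before her information arrives, sees that information, and trades with her again. \citet{vbw} ask what is left of the argument if he sees nothing and makes a single offer at the end. Their principal can exploit an agent who overreacts, but not one who underreacts, that is, whose posterior lies between the prior and the Bayesian posterior. It seems, then, that a weak adversary cannot justify Bayes' law, and that safety may explain why underreaction is so common.

That conclusion concerns a rule that is used once. An agent who learns over time uses her rule repeatedly, each posterior serving as the next prior. In this paper we keep the weak adversary and ask which rules are safe to learn with.

Here is an example. One of three urns is chosen uniformly at random. Their shares of red balls are $1/4$, $1/2$ and $3/4$, and the other balls are blue. The agent privately draws two balls with replacement, and after each draw she moves her belief halfway to its Bayesian update. She is then offered a bet that pays $-9$, $13$ and $-5$ for the three urns.

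\begin{center}
\begin{tabular}{lcc}
Draws & Her belief & Her value of the bet\\ \hline
red, red & $(57,100,155)/312$ & $12/312$\\
red, blue & $(87,92,85)/264$ & $-12/264$\\
blue, red & $(85,92,87)/264$ & $-4/264$\\
blue, blue & $(155,100,57)/312$ & $-380/312$
\end{tabular}
\end{center}

\noindent She accepts only after two red balls. The Bayesian posterior is then $(1,4,9)/14$, at which the bet loses. Her \textit{ex ante} payoff is $-1/24$, and the principal can scale the bet as he pleases. Each of her two updates was an underreaction.

Our main result, Theorem \ref{main}, says that no continuous adjustment of her rule repairs this, short of two extremes. Consider the rules under which the new belief is a continuous function of the old belief and its Bayesian update.

\medskip
\noindent\textbf{Three or more states:} Exactly two such rules are safe under i.i.d.\ sampling from every prior: Bayes' law and the rule that never updates. For any other, there are a prior and a signal such that one bet after at most two draws exploits the agent.
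\medskip

The first step of the proof is short. A safe agent who reacts only partially to a generic piece of evidence must ignore a second copy of it altogether. This already disposes of every non-Bayesian rule in the class that always responds to evidence. The rest of the proof deals with rules that sometimes do not respond, such as those that stop short of extreme beliefs. We determine the shape of the set of beliefs at which given evidence is ignored, and show that these sets cannot fit together.

We then drop all regularity assumptions, at the price of allowing later signals to depend on earlier realizations. With three or more states, Bayes' law is the only safe rule with no absorbing belief (Theorem \ref{arbitrary}). In the same setting, a richer memory does not let the agent avoid Bayesian bookkeeping. If evidence can always undo its own effect on her memory, and can make any odds arbitrarily long, then safety at even one prior requires her memory to determine the exact Bayesian posterior (Theorem \ref{memory}).

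\medskip
\noindent\textbf{Two states:} An agent who treats each likelihood ratio $r$ as if it were $g(r)$ is safe under i.i.d.\ sampling if and only if $g(r)$ lies between the weighted harmonic and arithmetic means of $1$ and $r$, for one common weight (Theorem \ref{band}).
\medskip

So the safety rationale for underreaction survives repeated updating when there are two states, and essentially only then. Much of the evidence for underreaction surveyed by \citet{benjamin} comes from two-state experiments, and \citet{ba} find overreaction in more complex environments. We do not explain that pattern, but the rationale holds in the setting where underreaction is best documented.

For a single signal, \citet{morris} and \citet{braghieri} characterize the mistaken beliefs under which information is never worse than no information. Their conditions test a given assignment of beliefs to realizations, whereas we ask which rules keep producing safe assignments when iterated. The closest characterization of Bayes' law is due to \citet{whitmeyer}. He shows that, with three or more states, a continuous distortion that always ranks \emph{more} information above \emph{less} is Bayesian or trivial. We compare information only with \emph{no} information, a test that every one-time underreacter passes.

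\citet{cripps} introduces divisible rules, for which it does not matter how evidence is split into pieces, and derives Bayes' law from divisibility and further axioms. We do not assume divisibility; in Corollary \ref{divisible} it is a consequence of safety. \citet{azrieli}, \citet{kobayashi} and \citet{yang} study when a sender gains from persuading a non-Bayesian in several steps, and the last two papers tie the answer to divisibility. A gain for some sender does not imply that the receiver is worse off than with no information, which is our question.

\section{Screening After Several Signals}

The set of states $\Theta$ has $n\geq 2$ elements, and $\Delta^\circ$ is the set of full-support beliefs. Products, quotients, powers and logarithms of vectors in $\R^n$ are taken coordinatewise, and a dot denotes the usual scalar product. For a positive vector $v$, let $[v]=v/(v\cdot\one)$.

A signal is a map $\pi\colon\Theta\to\Delta(S)$, with $S$ finite and every $\pi(s|\theta)>0$. The \emph{likelihood} of realization $s$ is the vector $\ell_s=\pi(s|\cdot)$, so Bayes' law takes belief $y$ to $[y\ell_s]$. A positive vector is \emph{informative} if it is not constant, and \emph{generic} if its coordinates are all distinct. An \emph{updating rule} assigns a new belief $U(y,\pi,s)\in\Delta^\circ$ to each belief $y\in\Delta^\circ$, signal $\pi$ and realization $s$.

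A \emph{process} is a finite tree of histories, with a signal attached to each nonterminal history. That signal gives the distribution of the next realization conditional on the state and the history. A process is \emph{independent} if its length is fixed and the signal depends only on the date. It is \emph{i.i.d.} if, in addition, the signal is always the same. For a history $h$, let $\ell_h$ be the product of the likelihoods along it.

The timing is as follows.
\begin{enumerate}
\item The state is drawn once, from the common prior $\mu\in\Delta^\circ$.
\item The process runs. At each step the agent privately sees the signal and its realization, and applies $U$ to her current belief. She ends at a history $h$ with belief $\hat x_h$. The Bayesian posterior is $x_h=[\mu\ell_h]$.
\item The principal, who knows $\mu$, $U$ and the process but nothing about $h$, offers a decision problem. This is a finite set of payoff vectors in $\R^n$ that contains the outside option $0$.
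\item The agent chooses a vector $u_h$ that maximizes $u\cdot\hat x_h$.
\end{enumerate}
Her \textit{ex ante} payoff is $\sum_h u_h\cdot(\mu\ell_h)$, summed over terminal histories. She breaks ties in any manner that depends on the history only through her belief. A \emph{bet} $u$ is the decision problem $\{u,0\}$.

\begin{definition}
Given a prior and a process, the agent can be \emph{exploited} if some decision problem gives her a strictly negative \textit{ex ante} payoff. She is \emph{unexploitable at $\mu$} if she cannot be exploited at prior $\mu$ under any process, and \emph{unexploitable} if this holds at every $\mu$.
\end{definition}

\begin{remark}
Scaling all payoffs turns any negative payoff into an arbitrarily large loss.
\end{remark}

Following \citet{vbw}, we say that the agent \emph{underreacts} to $s$ at $y$ if
\[U(y,\pi,s)=\lambda y+(1-\lambda)[y\ell_s]\quad\text{for some }\lambda\in[0,1].\]
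The next lemma collects versions of their Lemma 3.3, Theorem 3.7 and Proposition 3.8. We include proofs because our posteriors need not be affinely independent.

\begin{lemma}\label{static}
Fix a prior $\mu$ and a process.
\begin{enumerate}
\item[(i)] If some $\hat x_h$ lies outside the convex hull of the terminal Bayesian posteriors, a bet exploits the agent.
\item[(ii)] If $\hat x_h\in\conv\{\mu,x_h\}$ for every terminal $h$, she cannot be exploited.
\item[(iii)] If the process is one binary signal and no bet exploits her, she underreacts to both realizations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By separation, there is a $u$ that is positive at $\hat x_h$ and negative at every terminal Bayesian posterior. She sometimes accepts it, and every acceptance loses.

(ii) Let $u^*$ be her choice at belief $\mu$. If $\hat x_h=\mu$, then $u_h=u^*$. Otherwise $(u_h-u^*)\cdot\hat x_h\geq0\geq(u_h-u^*)\cdot\mu$ implies $(u_h-u^*)\cdot x_h\geq0$. Averaging over $h$, her payoff is at least $u^*\cdot\mu\geq0$.

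(iii) By (i), both of her beliefs lie in $\conv\{x_0,x_1\}$. If $x_0=x_1$ we are done. Otherwise take $f$ with $f\cdot x_0<f\cdot\mu=0<f\cdot x_1$. If she does not underreact to realization $1$, then $f\cdot\hat x_1<0$, so after that realization she accepts $-f-\eta\one$ for small $\eta>0$. If she accepts only then, she loses. If she always accepts, her payoff is $-\eta$. Realization $0$ is symmetric.
\end{proof}

\section{Updating Once Versus Updating Twice}

\begin{definition}
A rule is a \emph{systematic distortion} if $U(y,\pi,s)$ depends only on $y$ and $[y\ell_s]$. We then write it as $U(y,\ell)$, where $\ell$ is any positive vector and its scale is irrelevant. It is \emph{continuous} if it is jointly continuous in $(y,\ell)$, and \emph{inert} if $U(y,\ell)=y$ for all $y$ and $\ell$.
\end{definition}

\subsection{Some Rules That Can Be Iterated}

Systematic distortions were introduced by \citet{declippel}, and the continuous ones include the standard models of underreaction.

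Under \textbf{Conservative Updating} \citep{ens,kovach}, the agent always underreacts with the same weight $\lambda\in(0,1)$. The agent in our example has $\lambda=1/2$.

Under \textbf{Grether's Rule} \citep{grether}, $U(y,\ell)=[y^\alpha\ell^\beta]$. With two states, $\alpha=1$ and $\beta\in(0,1)$, this is underreaction.

An agent with \textbf{Extreme Belief Aversion} moves toward the Bayesian update but stops before her belief becomes too confident. She may therefore ignore some evidence entirely. Our main theorem covers every continuous version of this behavior.

\subsection{Main Results}

It helps to write underreaction multiplicatively. Underreacting to likelihood $\ell$ with weight $\lambda$ takes $y$ to
\begin{equation}\label{k}
[y(\one+k\ell)],\qquad\text{where } k=\frac{1-\lambda}{\lambda\,(y\cdot\ell)}\in[0,\infty].
\end{equation}
When $k=\infty$ we read the factor $\one+k\ell$ as $\ell$, which is Bayes' law. Underreacting to the complementary likelihood $\one-\ell$ takes $y$ to $[y(\one-j\ell)]$ for some $j\in[0,1]$.

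\begin{lemma}\label{twodraws}
Fix $\mu$ and a binary signal with realizations $H$ and $L$, where the likelihood $\ell$ of $H$ takes at least three values. Suppose that after two i.i.d.\ draws
\[\hat x_h=[\mu(\one+a_h\ell)(\one+b_h\ell)],\]
with positive factors and finite coefficients, except that $b_{HH}=\infty$ is allowed. If $a_{HH}+b_{HH}>a_h+b_h$ for the other three histories $h$, a bet exploits the agent.
\end{lemma}

\begin{proof}
Choose a real number $\tau$ strictly between $a_{HH}+b_{HH}$ and the largest of the other three sums. The vectors $\mu,\mu\ell,\mu\ell^2$ are linearly independent, so for each $\delta>0$ there is a $u$ with
\[u\cdot\mu=-\tau,\qquad u\cdot(\mu\ell)=1,\qquad u\cdot(\mu\ell^2)=-\delta.\]
Then
\[u\cdot\big(\mu(\one+a\ell)(\one+b\ell)\big)=a+b-\tau-\delta ab,\qquad u\cdot\big(\mu(\one+a\ell)\ell\big)=1-\delta a.\]
For small $\delta$ she therefore accepts after $HH$ and after no other history. Her payoff is $u\cdot(\mu\ell^2)=-\delta$.
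\end{proof}

For the usual rules, the signal does not have to be chosen to suit the principal.

\begin{corollary}\label{fixed}
Fix a binary signal as in Lemma \ref{twodraws}.
\begin{enumerate}
\item[(i)] Suppose that the agent underreacts to this signal at every belief, with weights in a compact subset of $(0,1)$. Then at some prior a bet exploits her after two draws.
\item[(ii)] If she updates conservatively and $\max\ell\leq2\min\ell$, this is true at every prior.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $k(y)$ be the coefficient \eqref{k} for $H$, and let $y_H,y_L$ be her beliefs after one draw. The sum for $HH$ is $k(\mu)+k(y_H)$, and the other sums are at most $\max\{k(\mu),k(y_L)\}$. In (i), $k$ lies between two positive constants, and it suffices to choose $\mu$ with $k(\mu)>\sup k-\inf k$. In (ii), $k(y)$ is a constant multiple of $1/(y\cdot\ell)$, and
\[\frac1{y_L\cdot\ell}<\frac1{\min\ell}\leq\frac2{\max\ell}<\frac1{\mu\cdot\ell}+\frac1{y_H\cdot\ell}.\qedhere\]
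\end{proof}

\begin{theorem}\label{main}
Let $n\geq3$ and let $U$ be a continuous systematic distortion. If $U$ is Bayes' law or inert, the agent is unexploitable. Otherwise there are a prior and a signal with at most three realizations such that a bet exploits her after at most two i.i.d.\ draws.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{static}(ii). For the second, suppose that $U$ is neither Bayesian nor inert, and that no such prior, signal and bet exist.

Every positive vector is proportional to a likelihood of some binary signal. So Lemma \ref{static}(iii) gives
\[U(y,\ell)=\lambda(y,\ell)\,y+(1-\lambda(y,\ell))[y\ell],\qquad\lambda(y,\ell)\in[0,1].\]
In particular $U(y,\one)=y$. For informative $\ell$ the weight is unique and continuous, and so is the coefficient $k(y,\ell)\in[0,\infty]$ of \eqref{k}. Say that she \emph{ignores} $\ell$ at $y$ if $\lambda(y,\ell)=1$, and \emph{reacts partially} if $0<\lambda(y,\ell)<1$.

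As $n\geq3$, the informative vectors form a connected set. Since $\lambda$ is neither identically $0$ nor identically $1$, it lies in $(0,1)$ on a nonempty open set. Hence she reacts partially to some generic $\ell^*\in(0,1)^n$ at some belief $y^*$.

\medskip
\noindent\textbf{Step 1. After a partial reaction, she must ignore certain evidence.}

\begin{claim}\label{repeat}
If she reacts partially to a generic $\ell$ at $y$, then she ignores $\ell$ at $z=U(y,\ell)$.
\end{claim}

\begin{proof}
Suppose that $k(z,\ell)>0$. Take prior $y$ and the binary signal in which $H$ has likelihood $\varepsilon\ell$. Her belief after $H$ is $z$, and her belief $y_\varepsilon$ after $L$ tends to $y$ as $\varepsilon\to0$. In Lemma \ref{twodraws}, the sum for $HH$ is $(k(y,\ell)+k(z,\ell))/\varepsilon$. The other sums are at most $\max\{k(y,\ell),k(y_\varepsilon,\ell)\}/\varepsilon$. Since $k(y_\varepsilon,\ell)\to k(y,\ell)<\infty$, she is exploited for small $\varepsilon$.
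\end{proof}

\begin{claim}\label{cross}
Let $\ell$ and $m$ be generic. Suppose that she reacts partially to $\ell$ at $y$, moving to $z$, and that $\lambda(y,m)>0$. Suppose also that some $u$ satisfies
\[u\cdot z=u\cdot(zm)=0,\qquad u\cdot y<0,\qquad u\cdot U(y,m)<0,\qquad u\cdot(ym)>0.\]
Then she ignores $m$ at $z$.
\end{claim}

\begin{proof}
The vector $zm$ is proportional to $ym+k\,y\ell m$ with $0<k<\infty$, so $u\cdot(y\ell m)<0$. Let $z'=U(z,m)$. It lies in the span of $z$ and $zm$, so $u\cdot z'=0$. If $z'\neq z$, we can perturb $u$ so that $u\cdot z<0<u\cdot z'$, while $u$ remains negative at $y$, $U(y,m)$ and $y\ell m$.

Take prior $y$ and two draws from the signal with likelihoods $\varepsilon\ell$, $\varepsilon m$ and $\one-\varepsilon\ell-\varepsilon m$. As $\varepsilon\to0$, her belief after any history containing the third realization tends to $y$, $z$ or $U(y,m)$. After $(\ell,\ell)$ her belief is $z$, by Claim \ref{repeat}. After $(m,m)$ it is $U(y,m)$, either by Claim \ref{repeat} or because she ignores $m$ at $y$. For small $\varepsilon$ she rejects $u$ after all of these histories. She accepts after $(\ell,m)$, and perhaps after $(m,\ell)$. Each of these two histories contributes $\varepsilon^2u\cdot(y\ell m)<0$ when she accepts, so she is exploited.
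\end{proof}

\noindent\textbf{Step 2. Evidence that is ignored stays ignored further along its own direction.}

We now use logarithmic coordinates. Let $V=\R^n/\R\one$, with a Euclidean inner product $\langle\cdot,\cdot\rangle$. A point $p\in V$ stands for the belief $[e^p]$, and we use the same symbol for a vector and its class in $V$. A partial reaction to $\ell$ translates her belief by
\begin{equation}\label{move}
\log(\one+k\ell)=k\ell-\tfrac12k^2\ell^2+O(k^3).
\end{equation}
Let $Z(\ell)\subseteq V$ be the closed set of points at which she ignores $\ell$. By Claim \ref{repeat}, if she reacts partially to a generic $\ell$ somewhere, then $Z(\ell)$ is neither empty nor all of $V$.

\begin{claim}\label{flow}
If $\ell$ is generic, $p\in Z(\ell)$ and $t\geq0$, then $p+t\ell\in Z(\ell)$.
\end{claim}

\begin{proof}
We use the nearest-point argument of \citet{bony} for flow-invariant sets. Take $q\notin Z(\ell)$, let $b$ be a nearest point of $Z(\ell)$, and put $\nu=q-b$. We first show that $\langle\nu,\ell\rangle\leq0$.

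For small $s>0$, the point $b+s\nu$ is outside $Z(\ell)$ and close to $b$. She therefore reacts partially there, with a coefficient $k_s>0$ that tends to $0$ with $s$. By Claim \ref{repeat} she lands in $Z(\ell)$. By \eqref{move}, the squared distance from the landing point to $q$ is
\[|\nu|^2-2s|\nu|^2-2k_s\langle\nu,\ell\rangle+O\big((s+k_s)^2\big).\]
If $\langle\nu,\ell\rangle>0$, this is less than $|\nu|^2$ for small $s$, contrary to the choice of $b$.

Let $\phi(t)$ be the squared distance from $p+t\ell$ to $Z(\ell)$. What we have just shown gives $\phi(t+d)\leq\phi(t)+d^2|\ell|^2$ for $d\geq0$ whenever $\phi(t)>0$, and this inequality is trivial when $\phi(t)=0$. Summing over ever finer partitions of $[0,t]$ gives $\phi(t)\leq\phi(0)=0$.
\end{proof}

\noindent\textbf{Step 3. A contradiction when $n\geq4$.}

We show that $Z(\ell)$ is the same set for every informative $\ell$. If not, there is a belief $y$ at which $\lambda(y,\cdot)$ takes both the value $1$ and a smaller value. By connectedness it takes every value in between. By continuity, we can then find a generic $m$ and generic $\ell_1,\ell_2,\dots$ to all of which she reacts partially at $y$, with $\lambda(y,\ell_i)\to1$.

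We may also require $\one,m,\ell_i,\ell_im$ to be linearly independent. Indeed, the vectors $\ell_i$ for which this fails form an algebraic set, and this set is proper because it omits $m^2$.

Put $z_i=U(y,\ell_i)$, so that $z_i\to y$. The vectors $y,ym,z_i,z_im$ are linearly independent. Choose $u$ with $u\cdot z_i=u\cdot(z_im)=0$, $u\cdot y=-1$ and $u\cdot(ym)=\eta$. Since $\lambda(y,m)>0$, we have $u\cdot U(y,m)<0$ for small $\eta>0$. By Claim \ref{cross} she ignores $m$ at every $z_i$, and hence at $y$. This contradicts the choice of $m$.

So the sets $Z(\ell)$ all equal $Z(\ell^*)$. By Claim \ref{flow}, this nonempty closed set is mapped into itself by translation by any generic vector. Such vectors are dense in $V$, so $Z(\ell^*)=V$, a contradiction.

\medskip
\noindent\textbf{Step 4. A contradiction when $n=3$.}

For generic $\ell$, the classes of $\ell$ and $\ell^2$ form a basis of the plane $V$. Let $\omega_\ell$ be the linear functional on $V$ with $\omega_\ell(\ell)=0$ and $\omega_\ell(\ell^2)=-1$. Call a positive vector $m$ \emph{opposite} to $\ell$ if $m=a\one-c\ell$ with $a,c>0$. This relation is symmetric.

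\begin{claim}\label{half}
If $\ell$ is generic, then $Z(\ell)$ is empty, all of $V$, or a half-plane $\{\omega_\ell\geq\gamma\}$. Moreover, $Z(m)=Z(\ell)$ for every $m$ opposite to $\ell$.
\end{claim}

\begin{proof}
Let $m=a\one-c\ell$ be opposite to $\ell$. We first show:
\begin{equation}\label{opp}
\text{if she ignores $\ell$ at both $y$ and $U(y,m)$, then $U(y,m)=y$.}
\end{equation}
Take prior $y$ and the binary signal in which $H$ has likelihood $c\ell/a$ and $L$ has likelihood $m/a$. If $U(y,m)\neq y$, then $L$ has a coefficient $-j<0$ at $y$. The sums in Lemma \ref{twodraws} are $0$ for $HH$, $-j$ for $HL$ and $LH$, and at most $-j$ for $LL$. She would be exploited, so \eqref{opp} holds.

Let $W(\ell)$ be the interior of $Z(\ell)$, and suppose that $\log y\in W(\ell)$. The path $t\mapsto\log U(y,a\one-tc\ell)$, $t\in[0,1]$, starts at $\log y$. By \eqref{opp} it visits no other point of the open set $W(\ell)$, so it is constant. Thus $W(\ell)\subseteq Z(m)$, and so $W(\ell)\subseteq W(m)$. By symmetry, $W(\ell)=W(m)$. Since $m=-c\ell$ in $V$, applying Claim \ref{flow} to both $\ell$ and $m$ gives
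\begin{equation}\label{cyl}
W(\ell)+\R\ell=W(\ell).
\end{equation}

Now take $b\in Z(\ell)$, and let her see $\ell$ at each point of the segment $\{b-\tau\ell^2:0\leq\tau\leq\tau_0\}$. If $\tau_0>0$ is small, then $k$ is small along the segment. By Claim \ref{repeat} every landing point is in $Z(\ell)$, and by \eqref{move} no move lowers $\omega_\ell$. The landing points thus form a compact path in $Z(\ell)$ on which $\omega_\ell$ takes every value in $I=[\omega_\ell(b),\omega_\ell(b)+\tau_0]$.

By Claim \ref{flow}, $Z(\ell)$ contains all points of the strip $\omega_\ell^{-1}(I)$ that lie sufficiently far in direction $\ell$. By \eqref{cyl} it contains the interior of the strip, and, being closed, the whole strip. Therefore $Z(\ell)=\omega_\ell^{-1}(J)$ for a closed set $J\subseteq\R$ that contains a right neighborhood of each of its points. Such a set is empty, all of $\R$, or of the form $[\gamma,\infty)$.

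In each case $Z(\ell)$ is the closure of $W(\ell)$. The same is true for $m$, so $Z(m)=Z(\ell)$.
\end{proof}

To finish, write $\ell=\ell^*$ and $D=\det(\one,\ell,\ell^2)\neq0$, and put $m=\ell+\eta\ell^2$. Fix $\eta>0$ so small that $m$ is generic, she reacts partially to $m$ at $y^*$, and
\begin{equation}\label{signs}
\omega_m(\ell)>0,\qquad\det(\one,m,\ell)\,\det(\one,m,\ell m)<0.
\end{equation}
The first inequality holds for small $\eta$ because $\omega_m(\ell)=-\eta\,\omega_m(\ell^2)$ and $\omega_m(\ell^2)\to-1$. The second holds because the two determinants are $-\eta D$ and $D+O(\eta)$.

By Claim \ref{half}, $Z(\ell)=Z(\one-\ell)$ and $Z(m)$ are half-planes. Their boundaries have directions $\ell$ and $m$, and $\omega_\ell(m)=-\eta$, so the boundaries cross at a point $b$. For small $s>0$, let $y$ be the belief with $\log y=b+sm$. This point is on the boundary of $Z(m)$ and just outside $Z(\one-\ell)$. So at $y$ she ignores $m$ and reacts partially to $\one-\ell$, moving to
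\[z=[yw],\qquad w=\one+k(\one-\ell),\]
where $k>0$ tends to $0$ with $s$. This move changes $\omega_m$ by $-k\,\omega_m(\ell)+O(k^2)<0$. Hence she does \emph{not} ignore $m$ at $z$.

On the other hand,
\[\det(w,wm,\one)=k\det(\one,m,\ell)+O(k^2),\qquad\det(w,wm,m)=k\det(\one,m,\ell m)+O(k^2).\]
By \eqref{signs}, these have opposite signs for small $s$. Define $u$ by $u\cdot(yv)=\pm\det(w,wm,v)$ for all $v\in\R^3$, with the sign chosen so that $u\cdot y<0<u\cdot(ym)$. Then $u\cdot z=u\cdot(zm)=0$, and $U(y,m)=y$. Claim \ref{cross}, applied to $\one-\ell$ and $m$, says that she \emph{does} ignore $m$ at $z$. This contradiction completes the proof.
\end{proof}

\subsection{Arbitrary Rules}

A rule may be discontinuous, and it may depend on realizations that did not occur. Once signals can depend on the history, neither freedom helps. Call a belief \emph{absorbing} if no realization of any signal moves the agent away from it.

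\begin{theorem}\label{arbitrary}
Let $n\geq3$ and let $U$ be any updating rule with no absorbing belief. The agent is unexploitable if and only if $U$ is Bayes' law. If it is not, a single bet exploits her at some prior and under some process.
\end{theorem}

\begin{proof}
Bayes' law is unexploitable by Lemma \ref{static}(ii). Conversely, suppose that no bet ever exploits her. By Lemma \ref{static}(iii), she underreacts to every binary signal at every belief.

\medskip
\noindent\textbf{Step 1. At every belief, each informative binary signal has a realization that moves her.} Suppose that neither realization of such a signal moves her from $y$. As $y$ is not absorbing, there are $\pi$, $s$, a state $i$ and a number $t$ with $y(i)<t<U(y,\pi,s)(i)$. State $i$ cannot maximize both likelihoods of the binary signal. Let $H$ be a realization whose likelihood it does not maximize.

Starting from prior $y$, draw the binary signal $K$ times, and then draw $\pi$ only if all $K$ realizations were $H$. Offer the bet that pays $1-t$ in state $i$ and $-t$ otherwise. She rejects unless $\pi$ is drawn, and she accepts after $s$. For large $K$, the Bayesian probability of $i$ is below $t$ after every realization of $\pi$. So she is exploited.

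\medskip
\noindent\textbf{Step 2. She is Bayesian on binary signals with generic likelihoods.} Otherwise, some realization with generic likelihood $\ell$ takes her from some $\mu$ to $y=[\mu(\one+k\ell)]$ with $k<\infty$. As $n\geq3$, there is a $u\neq0$ with $u\cdot\mu=u\cdot(\mu\ell)=0$. It vanishes at her belief after either realization.

The vector $u$ has at least two nonzero coordinates, and $\ell/(\one+k\ell)$ is generic. So $uy$ and $u\mu\ell$ are linearly independent, and some $v$ satisfies $u\cdot(yv)>0>u\cdot(\mu\ell v)$. For small $\varepsilon>0$, consider the informative binary signal with likelihoods $\frac12\one\pm\varepsilon v$. By Step 1, one of its realizations moves her from $y$. Replacing $(u,v)$ by $(-u,-v)$ if necessary, we may assume that it is the one with likelihood $m=\frac12\one+\varepsilon v$. Then
\[u\cdot(ym)>0,\qquad u\cdot\big(y(\one-m)\big)<0,\qquad u\cdot(\mu\ell m)<0.\]
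Draw this second signal only after $\ell$. She values $u$ strictly positively after $(\ell,m)$, and at most zero after the other two histories. For small $\eta>0$ she accepts $u-\eta\one$ only after $(\ell,m)$, and loses.

\medskip
\noindent\textbf{Step 3. She is Bayesian on all signals.} Suppose that $y=U(\mu,\pi,s)$ differs from $x=[\mu\ell_s]$. Choose states $i,j$ with $y(i)/y(j)>x(i)/x(j)$. After $s$ only, draw a binary signal with generic likelihoods $m$ and $\one-m$, where $\rho=m(i)/m(j)$ is large. By Step 2, her odds of $i$ against $j$ are $\rho\,y(i)/y(j)$ after $(s,m)$, and they are bounded independently of $\rho$ after all other histories. So there is an $R<\rho\,y(i)/y(j)$ that exceeds both those other odds and the Bayesian odds $\rho\,x(i)/x(j)$. Offer the bet that pays $1$ in state $i$, $-R$ in state $j$ and $0$ otherwise. She accepts only after $(s,m)$, and loses.
\end{proof}

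\subsection{Arbitrary Memory and a Single Prior}

By Lemma \ref{static}(ii), there is a safe way to be conservative over time. The agent can keep track of the Bayesian posterior and shrink it toward her original prior only when she acts. But this saves her no effort. We now give conditions under which every safe agent must keep the same record.

In this subsection $n\geq2$ and the prior $\mu$ is fixed. A \emph{learner} has an arbitrary set of memory states, one of which is initial. Each memory state carries a belief in $\Delta^\circ$. Her next memory state is an arbitrary function of the current one, the signal and its realization. A \emph{string} is a finite sequence of signals, each with a realization.

A learner is \emph{reversible} if every string can be extended to one that returns her to the initial memory state. She is \emph{persuadable} if, for all states $i\neq j$, strings can make her odds of $i$ against $j$ arbitrarily large.

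\begin{theorem}\label{memory}
If a reversible and persuadable learner is unexploitable at $\mu$, then any two strings that lead to the same memory state have the same Bayesian posterior.
\end{theorem}

\begin{proof}
Let $w$ be a string that leads from the initial memory state back to it. We claim that $\ell_w$ is constant. If not, choose $i,j$ with $\rho=\ell_w(i)/\ell_w(j)<1$.

Every string defines a process: draw its signals in order, and stop at the first realization that departs from it. Let $R$ bound the Bayesian odds of $i$ against $j$ at all terminal histories of the process defined by $w$. Let $v$ be a string after which her own odds exceed $R$. Consider the process defined by $K$ copies of $w$ followed by $v$.

At a history that stops within a copy of $w$, the Bayesian odds are at most $R$, because each completed copy multiplies them by $\rho$. At every other terminal history they are at most $C\rho^K$, where $C$ does not depend on $K$. So for large $K$ all terminal Bayesian posteriors lie in the convex set $\{x:x(i)\leq Rx(j)\}$. Her belief after the whole string does not, and Lemma \ref{static}(i) gives a contradiction.

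Now let $h$ and $h'$ lead to the same memory state, and let $r$ lead from there to the initial one. Both $\ell_h\ell_r$ and $\ell_{h'}\ell_r$ are constant, so $[\mu\ell_h]=[\mu\ell_{h'}]$.
\end{proof}

When her memory is her belief, safety yields the functional form that \citet{cripps} obtains from his divisibility axiom.

\begin{corollary}\label{divisible}
Let $U$ be a continuous systematic distortion with $U(y,\one)=y$ for all $y$, under which every belief can be reached from every other by some string. The agent is unexploitable at $\mu$ if and only if
\[U(y,\ell)=F\big([F^{-1}(y)\,\ell]\big)\]
for a homeomorphism $F$ of $\Delta^\circ$ such that $F(x)\in\conv\{\mu,x\}$ for all $x$.
\end{corollary}

\begin{proof}
If $U$ has this form, then $F(\mu)=\mu$ and $\hat x_h=F(x_h)$, so Lemma \ref{static}(ii) applies.

Conversely, Theorem \ref{memory} gives a map $\Psi$ from her beliefs to Bayesian posteriors, with $\Psi(\mu)=\mu$ and $\Psi(U(y,\ell))=[\Psi(y)\ell]$. For each $y$, put $F_y(x)=U(y,x/\Psi(y))$. This map is continuous, its image contains $y$, and $\Psi\circ F_y$ is the identity. By invariance of domain, $F_y$ is a homeomorphism onto an open set, on which $\Psi=F_y^{-1}$. Hence $\Psi$ is continuous.

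The image of $F=F_\mu$ is open. It is also closed, since it equals $\{y:F(\Psi(y))=y\}$. So it is all of $\Delta^\circ$, and $\Psi=F^{-1}$. Finally, $F(x)=U(\mu,x/\mu)$ lies in $\conv\{\mu,x\}$ by Lemma \ref{static}(iii).
\end{proof}

\subsection{Two States}

Let $\Theta=\{0,1\}$. We describe a belief by its odds $o=y(1)/y(0)$ and a realization by its likelihood ratio $r=\ell(1)/\ell(0)$. A systematic distortion multiplies the odds by some $g(o,r)>0$, and Bayes' law is $g=r$. We write $\PP_\theta$ and $\E_\theta$ for probabilities and expectations in state $\theta$.

\begin{lemma}\label{suff}
Suppose that $o\,g(o,r)$ is nondecreasing in $o$, and that for some $\beta\in[0,1]$ and all $o,r$,
\begin{equation}\label{means}
\frac1{1-\beta+\beta/r}\;\leq\;g\;\leq\;1-\beta+\beta r.
\end{equation}
Then the agent cannot be exploited at any prior under any independent process.
\end{lemma}

\begin{proof}
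Let $o_0,\dots,o_T$ be her successive odds, and let $f$ be nonnegative and nondecreasing. Consider one step, from a given $o$ to $o'=o\,g(o,r)$. By \eqref{means}, $o'\geq o$ when $r\geq1$ and $o'\leq o$ when $r\leq1$. So $(r-1)(f(o')-f(o))\geq0$. Since $\E_0r=1$, this gives $\E_0f(o')\leq\E_0[rf(o')]=\E_1f(o')$. The upper bound in \eqref{means} then yields
\[\E_0[o'f(o')]\leq o\,\E_0[(1-\beta+\beta r)f(o')]\leq o\,\E_1f(o').\]
As a function of $o$, $\E_1f(o')$ is again nonnegative and nondecreasing. Backward induction therefore gives $\E_0[o_Tf(o_T)]\leq o_0\,\E_1f(o_T)$. Taking $f$ to be the indicator of $[c,\infty)$, we get
\[c\,\PP_0(o_T\geq c)\leq o_0\,\PP_1(o_T\geq c).\]
That is, the true odds conditional on $\{o_T\geq c\}$ are at least $c$. The hypotheses are symmetric in the two states, so the true odds conditional on $\{o_T\leq c\}$ are at most $c$.

Now fix a decision problem. List $o_0$ and the possible values of $o_T$ in increasing order, and let $u_c$ be her choice at odds $c$. For neighbors $c'<c$ in the list with $c'\geq o_0$, the vector $u_c-u_{c'}$ has nonpositive expectation at odds $c'$ and nonnegative expectation at odds $c$. Its expectation is thus nonnegative at all odds above $c$, and so also conditional on $\{o_T\geq c\}$. Neighbors below $o_0$ are symmetric. Her choice is $u_{o_0}$ plus the sum of these increments, each taken on the corresponding event. Her payoff is therefore at least the prior expectation of $u_{o_0}$, which is nonnegative.
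\end{proof}

\begin{theorem}\label{band}
Let $n=2$, and suppose that the agent multiplies her odds by $g(r)$, for an arbitrary function $g\colon(0,\infty)\to(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] She cannot be exploited at any prior under any i.i.d.\ process.
\item[(ii)] She cannot be exploited at any prior under any independent process.
\item[(iii)] There is a $\beta\in[0,1]$ such that \eqref{means} holds for all $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{suff}, we need only show that (i) implies (iii). Take prior odds $1$ and $T$ draws from any signal. The bet that pays $1$ in state $1$ and $-c$ in state $0$ does not exploit her. So $\PP_0(o_T>c)\leq1/c$ for every $c>0$ that is not a value of $o_T$. For $q\in(0,1)$ it follows that
\[\big(\E_0\,g(r)^q\big)^T=\E_0\,o_T^q\leq1+\int_1^\infty qc^{q-2}\,dc=\frac1{1-q}.\]
Letting $T\to\infty$ and then $q\to1$ gives $\E_0\,g(r)\leq1$.\footnote{This moment condition also appears, as a criterion in a problem of optimal stopping, in \emph{Ranking Learning Biases under Sequential Sampling} (arXiv:2612.42771).}

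For any $r_-<1<r_+$ there is a binary signal with these two likelihood ratios. For that signal the last inequality reads
\[\frac{g(r_+)-1}{r_+-1}\leq\frac{1-g(r_-)}{1-r_-}.\]
Let $\beta$ be the supremum of the left side. By Lemma \ref{static}(iii), $\beta\in[0,1]$ and $g(1)=1$. Thus $g(r)\leq1-\beta+\beta r$ for all $r$. Exchanging the states gives a $\beta'\in[0,1]$ with $1/g(r)\leq1-\beta'+\beta'/r$ for all $r$. The product of these two upper bounds is at least $1$, with equality at $r=1$. Its derivative there, $\beta-\beta'$, must vanish.
\end{proof}

Grether's $g(r)=r^\beta$, with $\beta\in[0,1]$, is the geometric mean that lies between the two bounds. The bounds coincide when $\beta=1$. So an agent of this kind who is Bayesian about weak evidence but discounts strong evidence can be exploited.

\subsubsection{Signals That Depend on the History}

Against all processes, the safe class is different.

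\begin{proposition}\label{twoall}
Let $n=2$, and let $U$ be a continuous systematic distortion under which every informative realization moves every belief. The agent is unexploitable if and only if she updates her log odds by
\[z\mapsto f\big(f^{-1}(z)+\log r\big)\]
for an increasing, $1$-Lipschitz homeomorphism $f$ of $\R$.
\end{proposition}

\begin{proof}
Under such a rule, a history with total log likelihood ratio $L$ takes her from $z$ to $f(f^{-1}(z)+L)$. This lies between $z$ and $z+L$, so Lemma \ref{static}(ii) applies.

Conversely, an unexploitable agent always underreacts, by Lemma \ref{static}(iii). By continuity, the log odds that she can reach from a given $z$ form an interval. This interval has no finite supremum $b$, because a realization with $r=2$ moves $b$, and hence all nearby points, above $b$. Likewise it has no finite infimum. Corollary \ref{divisible} now gives the stated form for some homeomorphism $f$. Underreaction at every belief says that $0\leq f(a+L)-f(a)\leq L$ for all $a$ and all $L>0$.
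\end{proof}

Conservative updating shows where the boundaries lie. With two states it has
\[g=\frac{\lambda p+(1-\lambda)r}{\lambda p+1-\lambda},\qquad p=y(0)+y(1)\,r.\]
This is monotone in $p$, which lies between $1$ and $r$, so \eqref{means} holds with $\beta=1-\lambda$. The posterior is also increasing in the prior. By Lemma \ref{suff}, the rule is safe for any number of independent signals, so Theorem \ref{main} does need three states.

The rule does not have the form in Proposition \ref{twoall}, however. Starting from probability $1/2$, the ratios $r$ and then $1/r$ leave her near $\lambda(1-\lambda/2)<1/2$ when $r$ is large. With two states, then, she can be exploited, but only under a process that depends on the history. With three states, two draws from an urn are enough.

\begin{thebibliography}{99}

\bibitem[Azrieli and Das(2025)]{azrieli}
Yaron Azrieli and Rachana Das. Sequential non-Bayesian persuasion. arXiv:2508.09464, 2025.

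\bibitem[Ba, Bohren, and Imas(2022)]{ba}
Cuimin Ba, J.~Aislinn Bohren, and Alex Imas. Over- and underreaction to information. Mimeo, 2022.

\bibitem[Benjamin(2019)]{benjamin}
Daniel J. Benjamin. Errors in probabilistic reasoning and judgment biases. \emph{Handbook of Behavioral Economics: Applications and Foundations}, 2:69--186, 2019.

\bibitem[Bony(1969)]{bony}
Jean-Michel Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Annales de l'Institut Fourier}, 19(1):277--304, 1969.

\bibitem[Braghieri(2023)]{braghieri}
Luca Braghieri. Biased decoding and the foundations of communication. CESifo Working Paper 10432, 2023.

\bibitem[Cripps(2018)]{cripps}
Martin W. Cripps. Divisible updating. Mimeo, 2018.

\bibitem[de Clippel and Zhang(2022)]{declippel}
Geoffroy de Clippel and Xu Zhang. Non-Bayesian persuasion. \emph{Journal of Political Economy}, 130(10):2594--2642, 2022.

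\bibitem[Epstein, Noor, and Sandroni(2010)]{ens}
Larry G. Epstein, Jawwad Noor, and Alvaro Sandroni. Non-Bayesian learning. \emph{The B.E. Journal of Theoretical Economics}, 10(1), 2010.

\bibitem[Grether(1980)]{grether}
David M. Grether. Bayes rule as a descriptive model: The representativeness heuristic. \emph{Quarterly Journal of Economics}, 95(3):537--557, 1980.

\bibitem[Kobayashi(2025)]{kobayashi}
Masanori Kobayashi. Dynamic non-Bayesian persuasion. arXiv:2508.12328, 2025.

\bibitem[Kovach(2021)]{kovach}
Matthew Kovach. Conservative updating. arXiv:2102.00152, 2021.

\bibitem[Lewis(1999)]{lewis}
David Lewis. \emph{Papers in Metaphysics and Epistemology}. Cambridge University Press, 1999.

\bibitem[Morris and Shin(1997)]{morris}
Stephen Morris and Hyun Song Shin. The rationality and efficacy of decisions under uncertainty and the value of an experiment. \emph{Economic Theory}, 9(2):309--324, 1997.

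\bibitem[Teller(1973)]{teller}
Paul Teller. Conditionalization and observation. \emph{Synthese}, 26(2):218--258, 1973.

\bibitem[von Beringe and Whitmeyer(2024)]{vbw}
Konstantin von Beringe and Mark Whitmeyer. The perils of overreaction. arXiv:2405.08087, 2024.

\bibitem[Whitmeyer(2026)]{whitmeyer}
Mark Whitmeyer. Blackwell-monotone updating rules. arXiv:2302.13956, version of April 2026.

\bibitem[Yang and Yang(2026)]{yang}
Frank Yang and Kai Hao Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

\end{thebibliography}

\end{document}
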